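# The Strength of Bounded Metric Inequalities for the Robust Network Loading Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Metric inequalities describe the network loading problem in the capacity space, for fixed as well as uncertain demands, but their coefficients can be large. In this paper, we study how much is lost if only metrics with values in $\{0,\dots,L\}$ are admitted. We consider undirected networks with $n$ nodes and static splittable routing. For every polyhedral uncertainty set, the bounded inequalities describe the capacity polyhedron within a factor $O(1+\log n/\log 2L)$. With tight right hand sides, they describe its integer hull within the same factor.

Instances on complete graphs show that this bound is best possible for every $L$ if the commodities form several classes with one budget each. In the Γ-robust model, it is best possible up to a factor $O(\log\log n)$. For fixed demands, we prove the lower bound $\Omega(\min\{\log n/\log 2L,\ (\log^2 n/\log 2L)^{1/3}\})$, which is tight for $L\ge 2^{\sqrt{\log n}}$. In all three models, a constant factor can be guaranteed if and only if $L=n^{\Omega(1)}$.

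**Keywords:** metric inequalities, network loading, robust optimization, flow-cut gap, capacity formulation

## 1 Introduction

The *Network Loading Problem* (NLP) asks for integer link capacities of minimum cost that suffice to route a given set of demands. By the theorem of Iri [13] and of Onaga and Kakusho [19], its flow variables can be replaced by *metric inequalities*. Avella et al. [2] showed that these inequalities, with tight right hand sides, also describe the integer hull. Claßen et al. [6] extended both facts to the Γ-robust model of Bertsimas and Sim [3] with static routing, introducing the *robust metric inequalities* (RMIs).

These descriptions range over all metrics, whereas solvers mostly work with cutset and partition inequalities, whose coefficients are 0 and 1. Between the two extremes lie the *$L$-bounded* RMIs of [6], which come from metrics with values in $\{0,\dots,L\}$. In the experiments of [6], general rounded RMIs improve only slightly on the 1-bounded ones. This raises the question of how large the coefficients have to be in general.

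For fixed demands, the two ends of the scale are understood. Without a bound on the coefficients nothing is lost. For $L=1$, the worst-case loss is the flow-cut gap $\Theta(\log n)$; see Linial et al. [17] and Aumann and Rabani [1]. Under uncertainty, tree embeddings give a factor $O(\log n)$, an observation due to Gupta (see [5]), and Goyal et al. [10] prove a matching lower bound for cuts. Recently, Debgupta et al. [7] studied bounded length functions for *directed* multiflows and showed that no fixed bound characterizes feasibility. We are not aware of results on how the undirected gap decreases as $L$ grows.

**Our contribution** Throughout, logarithms are binary and $\lambda:=\log 2L$. We prove that, with static splittable routing and any polyhedral uncertainty set, the $L$-bounded RMIs lose at most a factor $O(1+\log n/\lambda)$. The tight $L$-bounded RMIs approximate the integer hull within the same factor. We complement this by the following lower bounds. They are attained on complete graphs and hold for rounded and tight inequalities as well.

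| Demands | Lower bound | Matches the upper bound |
|---|---|---|
| one budget per class of commodities | $\Omega(\log n/\lambda)$ | for all $L$ |
| Γ-robust, with Γ depending on $n$ | $\Omega(\log n/(\lambda\log\log n))$ | up to $O(\log\log n)$, for all $L$ |
| fixed | $\Omega(\min\{\log n/\lambda,\ (\log^2n/\lambda)^{1/3}\})$ | for $L\ge2^{\sqrt{\log n}}$ |

Thus, coefficients up to $n^\varepsilon$ always give a factor $O(1/\varepsilon)$, and this cannot be improved even for the classical NLP. For fixed demands and polylogarithmic $L$, we obtain the lower bound $(\log n)^{2/3-o(1)}$, but we do not determine the exact order. Our results concern the strength of the inequalities and not the complexity of separating them.

The upper bound adapts the random partitions of Călinescu et al. [4] and Fakcharoenphol et al. [9]. Gaining a factor by spacing the scales goes back to [8]. The robust lower bounds use diamond graphs, which are known from online Steiner trees [12].

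The lower bound for fixed demands is the main technical part. Its construction combines two earlier ideas: multiplying planar regions at all scales, due to Lee and Sidiropoulos [16], and placing expanders at all scales, due to Jaffe et al. [14]. A telescoping argument over scales and directions related to our Lemma 5.3 appears in [20] in connection with network coding. The analysis in [16] treats sums of cuts. A bounded metric need not be close to such a sum, so we develop an argument that applies to arbitrary metrics.

The paper is structured as follows. Section 2 fixes the model and defines the gaps. Section 3 proves the upper bound. Lower bounds for uncertain and for fixed demands follow in Sections 4 and 5. Section 6 concludes.

## 2 The Robust Network Loading Problem

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes. Each commodity $k\in K$ has a source $s^k$ and a target $t^k$. The demand vector lies in a nonempty polytope $U\subseteq\mathbb R^K_+$.

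We orient the edges arbitrarily and write flows as signed vectors. The *boundary* of a vector in $\mathbb R^E$ is its vector of net inflows. A *static routing* consists of vectors $f^k\in\mathbb R^E$ with boundary $\mathbf 1_{t^k}-\mathbf 1_{s^k}$. A capacity vector $x\in\mathbb R^E_+$ *supports* this routing if

$$\sum_{k\in K}d^k|f^k_e|\le x_e\qquad\forall e\in E,\ d\in U. \tag{1}$$

Let $Q$ be the polyhedron of all $x$ that support some static routing, and let $P:=\operatorname{conv}(Q\cap\mathbb Z^E)$. Both are closed under adding nonnegative vectors.

In the classical NLP, $U$ is a single point. In the *Γ-robust* NLP, $U$ consists of the vectors with $d^k=\bar d^k+z^k\hat d^k$, where $z\in[0,1]^K$ and $\sum_kz^k\le\Gamma$.

**Metric inequalities** For lengths $\ell\in\mathbb R^E_+$, let $\ell(u,v)$ be the shortest path distance, and put

$$b_\ell:=\min\{\ell x:x\in Q\},\qquad \rho_\ell:=\min\{\ell x:x\in P\}.$$

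We write $\ell\in\operatorname{Met}(G)$ if $\ell(uv)=\ell(u,v)$ for all edges $uv$. Distinct nodes may have distance zero. For $\ell\in\operatorname{Met}(G)$, the inequality $\ell x\ge b_\ell$ is a RMI and $\ell x\ge\rho_\ell$ is a *tight* RMI. For fixed demands, $b_\ell=\sum_kd^k\ell(s^k,t^k)$.

**Bounded metric inequalities** For an integer $L\ge1$, let $\operatorname{Met}_L(G):=\operatorname{Met}(G)\cap\{0,\dots,L\}^E$ and

$$Q^L:=\{x\ge0:\mu x\ge b_\mu\ \ \forall\mu\in\operatorname{Met}_L(G)\},\qquad P^L:=\{x\ge0:\mu x\ge\rho_\mu\ \ \forall\mu\in\operatorname{Met}_L(G)\}.$$

The rounded inequalities $\mu x\ge\lceil b_\mu\rceil$ used in [6] define a set between $P^L$ and $Q^L$. If $G$ is complete, $\operatorname{Met}_L(G)$ is the set of all metrics on $V$ with values in $\{0,\dots,L\}$.

**Definition 2.1.** The *$L$-gap* of an instance is the least $\alpha\ge1$ with $\alpha Q^L\subseteq Q$. The *integer $L$-gap* is the least $\alpha\ge1$ with $\alpha P^L\subseteq P$.

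Equivalently, each gap is the worst ratio, over all nonnegative link costs, between the true optimum and the bound given by the $L$-bounded inequalities. It suffices to prove lower bounds for the first gap.

**Lemma 2.2.** *If the $L$-gap of an instance exceeds $\alpha\ge1$, then so does the integer $L$-gap once $U$ is multiplied by a sufficiently large number $M$.*

*Proof.* Take $x\in Q^L$ with $\alpha x\notin Q$. The scaled instance has capacity polyhedron $MQ$. Rounding up an optimal point shows that its tight right hand side for $\mu$ is at most $Mb_\mu+\mu\mathbf 1$. Hence, $Mx+\mathbf 1$ satisfies all its tight $L$-bounded RMIs. Since $Q$ is closed, $\alpha(Mx+\mathbf 1)\notin MQ$ for large $M$. □

## 3 The Upper Bound

We decompose an arbitrary length function into bounded metrics, one per scale. Networks designed for these metrics are then assembled into a network for the original lengths.

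Fix $\ell>0$ and $L\ge8$, and put $\Lambda:=L/4\ge2$. Draw a uniformly random order of $V$ and an independent uniform $\theta\in[0,1)$. For $j\in\mathbb Z$, let $R_j:=\Lambda^{j+\theta}$, and let $c_j(v)$ be the first node in the order within distance $R_j$ of $v$.

Choose $j_0<j_1$ such that $c_{j_0}$ is always the identity and $c_{j_1}$ is always constant. Let $\chi_j(u,v)$ be 1 if $c_j(u)\ne c_j(v)$, and 0 otherwise. For $j_0\le j<j_1$, define

$$\mu_j(u,v):=\max\Big\{L\,\chi_{j+1}(u,v),\ \min\big\{L,\lceil\ell(c_j(u),c_j(v))/R_j\rceil\big\}\Big\}.$$

Rounding up, truncating and taking maxima preserve the triangle inequality. Therefore, the restriction of $\mu_j$ to $E$ belongs to $\operatorname{Met}_L(G)$.

**Lemma 3.1.** *For every outcome, $b_\ell\le\sum_jR_jb_{\mu_j}$ and $\rho_\ell\le\sum_jR_j\rho_{\mu_j}$.*

*Proof.* Put $\psi_j(v):=\mathbf 1_{c_j(v)}-\mathbf 1_{c_{j+1}(v)}$. For an edge $e$ oriented from $u$ to $v$, we construct $T_j(e)\in\mathbb Z^E$ with boundary $\psi_j(v)-\psi_j(u)$ and $\ell|T_j(e)|\le R_j\mu_j(e)$. Absolute values are taken componentwise.

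- If $\mu_j(e)<L$, then $c_{j+1}(u)=c_{j+1}(v)$. We take a shortest path from $c_j(u)$ to $c_j(v)$.
- If $\mu_j(e)=L$, we add shortest paths from $c_j(u)$ to $c_{j+1}(u)$ and from $c_{j+1}(v)$ to $c_j(v)$. Their total length is at most $2(R_j+R_{j+1})\le LR_j$.

For each $j$, let $x^j$ support a routing $(f^{j,k})_{k\in K}$. Define

$$f^k:=\sum_j\sum_{e\in E}f^{j,k}_e\,T_j(e),\qquad x:=\sum_j\sum_{e\in E}x^j_e\,|T_j(e)|.$$

The boundary of $f^k$ is $\sum_j(\psi_j(t^k)-\psi_j(s^k))=\mathbf 1_{t^k}-\mathbf 1_{s^k}$. By the triangle inequality, $x$ supports this routing. Moreover, $\ell x\le\sum_jR_j\mu_jx^j$, and $x$ is integral if all $x^j$ are. Choosing the $x^j$ optimally proves both claims. □

**Lemma 3.2.** *For all $u,v\in V$,*

$$\mathbb E\sum_jR_j\mu_j(u,v)\le\Big(12+\frac{8(1+\ln n)}{\ln\Lambda}\Big)\ell(u,v).$$

*Proof.* Write $\delta:=\ell(u,v)$ and $\chi_j:=\chi_j(u,v)$. Since $\ell(c_j(u),c_j(v))\le\delta+2R_j$ and $LR_j=4R_{j+1}$, we have

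$$R_j\mu_j(u,v)\le4R_{j+1}\chi_{j+1}+\chi_j\min\{4R_{j+1},\ \delta+3R_j\}.$$

The last term is at most $4R_j\chi_j$ if $R_j\ge\delta$. It is at most $4\delta$ for the largest $j$ with $R_j<\delta$. Over all smaller $j$, it sums to at most $8\delta$. Thus,

$$\sum_jR_j\mu_j(u,v)\le12\delta+8\sum_{j\in\mathbb Z}R_j\chi_j.$$

For $w\in V$, let $I_w$ be the half-open interval $[\min\{\ell(w,u),\ell(w,v)\},\max\{\ell(w,u),\ell(w,v)\})$. It has length at most $\delta$. Number the nodes $w_1,\dots,w_n$ by increasing left endpoint.

Suppose $\chi_j=1$, and let $w_i$ be the one of $c_j(u),c_j(v)$ that comes first in the random order. Then $R_j\in I_{w_i}$, and $w_i$ precedes $w_1,\dots,w_{i-1}$. The latter event has probability $1/i$ and is independent of $\theta$. Hence,

$$\mathbb E\sum_{j\in\mathbb Z}R_j\chi_j\le\sum_{i=1}^n\frac1i\int_{\{t:\,\Lambda^t\in I_{w_i}\}}\Lambda^t\,dt\le\frac{(1+\ln n)\,\delta}{\ln\Lambda}.\qquad\square$$

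**Theorem 3.3.** *For static splittable routing, every polytope $U$ and every $L\ge1$, the $L$-gap and the integer $L$-gap are $O(1+\log n/\lambda)$.*

*Proof.* Let $L\ge8$, let $\alpha$ be the factor in Lemma 3.2, and let $x\in Q^L$. For every $\ell>0$, the two lemmas give

$$b_\ell\le\mathbb E\sum_jR_j\,\mu_jx\le\alpha\,\ell x.$$

Applying this to $\ell+\varepsilon\mathbf 1$ and letting $\varepsilon\to0$ extends it to all $\ell\ge0$. Hence, $\alpha x\in Q$.

For $L<8$, let $\mu\in\operatorname{Met}_8(G)$ and $\mu':=\min\{\mu,1\}\in\operatorname{Met}_1(G)$. Then $\mu'\le\mu\le8\mu'$, which implies $8Q^L\subseteq Q^8$.

The same arguments apply to $P$ with $\rho$ in place of $b$. □

## 4 Lower Bounds for Uncertain Demands

All our lower bounds use the fact that an integer at most $L$ can be halved only about $\lambda$ times. We express this by the potential

$$\varphi(\xi):=\sum_{i=0}^{\lfloor\log L\rfloor}\min\{\xi,2^i\}.$$

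**Lemma 4.1.** *Let $\xi,\eta,\zeta\in\{0,\dots,L\}$ with $\zeta\le\xi+\eta$. Then $\xi\le\varphi(\xi)\le\lambda\xi$ and*

$$\min\{\xi,\eta\}\le\varphi(\xi)+\varphi(\eta)-\varphi(\zeta).$$

*Proof.* The sum defining $\varphi$ has at most $\lambda$ terms. The powers of two not exceeding a nonnegative integer add up to at least that integer. This gives the bounds on $\varphi(\xi)$.

Each expression $\min\{\xi,2^i\}+\min\{\eta,2^i\}-\min\{\zeta,2^i\}$ is nonnegative. It is at least $2^i$ if $2^i\le\min\{\xi,\eta\}$. Summing over $i$ gives the last inequality. □

**Theorem 4.2.** *For all large $n$ and all $L\ge1$, there are single-source instances on complete graphs with at most $n$ nodes whose $L$-gap is*

1. *$\Omega(\log n/\lambda)$, where $U$ is a product of Γ-robust sets with $\Gamma=1$;*
2. *$\Omega(\log n/(\lambda\log\log n))$, where $U$ is a single Γ-robust set with $\Gamma=\Theta(\log n/\log\log n)$.*

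*Proof.* Fix integers $w,m\ge2$. Let $D_0$ be an edge, whose ends are its *poles*. The graph $D_{h+1}$ consists of $w$ parallel *branches* between its two poles. Each branch is a series of two copies of $D_h$, and the node between them has *height* $h$.

Let $s,t$ be the poles of $D_m$, and give $t$ height $m$. Let $G$ be the complete graph on the nodes of $D_m$, and let $x$ be the incidence vector of the $(2w)^m$ edges of $D_m$.

For each $v\notin\{s,t\}$ of height $h$, there is a commodity $(s,v)$ with nominal value 0 and deviation $w^h$.

- In case 1, we take $w=2$ and give each height its own budget 1.
- In case 2, we take $w=\Gamma=m$.

With $m$ as large as $n$ permits, it suffices to show that the $L$-gap is at least $m/(4\lambda)$.

*The point $2\lambda x$ lies in $Q^L$.* Let $\mu\in\operatorname{Met}_L(G)$. Join each $v\notin\{s,t\}$ to that end $p(v)$ of its branch which is closer with respect to $\mu$, and join $t$ to $s$. This gives a tree in $G$ rooted at $s$, on which we route all commodities.

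If $v$ has height $h$, all its proper descendants have smaller height. The edge from $v$ to its parent therefore needs capacity at most $\sum_{i\le h}2^i$ in case 1, and at most $w^h+\Gamma w^{h-1}$ in case 2. Both values are at most $2w^h$.

Let $\Phi_h$ be $w^h$ times the sum of $\varphi(\mu(u,u'))$ over the pole pairs $u,u'$ of all copies of $D_h$. Applying Lemma 4.1 to each branch gives

$$\sum_{v\text{ of height }h}w^h\mu(v,p(v))\le\Phi_h-\Phi_{h+1}\qquad(0\le h<m).$$

Furthermore, $w^m\mu(s,t)\le\Phi_m$. Hence, $b_\mu\le2\Phi_0\le2\lambda\,\mu x$.

*If $\beta x\in Q$, then $\beta\ge m/2$.* A routing supported by $\beta x$ uses only edges of $D_m$. Let $v$ have height $h<m$. Its branch has $2(2w)^h$ edges, and $v$ is $2^h$ edges away from either end. Thus, $\sum_ew^h|f^v_e|\ge(2w)^h$, where $e$ ranges over this branch. On average, the peak demand of $v$ puts load at least $1/2$ on the edges of its branch.

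Each edge of $D_m$ lies in exactly one branch of each height $0,\dots,m-1$. In both cases, the $m$ corresponding commodities may peak simultaneously. Averaging (1) over the edges of $D_m$ yields $\beta\ge m/2$. □

## 5 Lower Bounds for the Classical Network Loading Problem

For fixed demands with a single source, cuts are sufficient, so a different construction is needed. We use many copies of a two-dimensional grid, glued along rings at many scales. The demands join corresponding points of different copies inside these rings.

Informally, a metric has two ways to separate such points. Its cuts can bend, but bending increases their length and cannot happen much at every scale. Alternatively, a cut can split into several thinner ones, which Lemma 4.1 limits.

**The instance** Fix integers $a,B\ge1$. Let $H$ be a cubic bipartite expander on $2^a$ nodes, with parallel edges allowed; see, e.g., [11]. Its edges split into perfect matchings $M_1,M_2,M_3$. By edge expansion, there is an absolute constant $C$ such that

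$$\operatorname*{avg}_{h,h'\in V(H)}|g(h)-g(h')|\le C\operatorname*{avg}_{hh'\in E(H)}|g(h)-g(h')|\qquad\forall g:V(H)\to\mathbb R. \tag{2}$$

Since $H$ is cubic, the average of $\min\{a,\operatorname{dist}_H(h,h')\}$ over all pairs is $\Omega(a)$. All constants hidden in this section are absolute.

Put

$$q:=\lceil\sqrt B\rceil,\qquad r_t:=4^tq,\qquad \tau:=4+\lceil\log_4a\rceil,\qquad N:=r_{B+\tau+4}.$$

For $1\le j\le B+\tau$ and $z$ in the torus $\mathbb Z_N^2$, let $|z|_j$ be the distance in the maximum norm from $z$ to the lattice $r_{j+4}\mathbb Z^2$. Define the *core* and the three *rings* of level $j$ by

$$C_j:=\{z:|z|_j\le r_j\},\qquad A_{j,c}:=\{z:r_{j+c}-r_j\le|z|_j\le r_{j+c}+r_j\}\quad(c=1,2,3).$$

These four sets have mutual distance at least $2r_j$, and

$$z\in C_j,\ \ \|u\|_\infty=r_{j+c}\quad\Longrightarrow\quad z+u\in A_{j,c}. \tag{3}$$

For $j\le B$, let $Z_j:=C_j\cap C_{j+\tau}$. Each core contains disjoint squares covering a fraction $2^{-14}$ of the torus. The period $r_{j+4}$ of $C_j$ divides the side $2r_{j+\tau}$ of the squares in $C_{j+\tau}$. Hence, $Z_j$ has density at least $2^{-28}$.

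Let $Y:=\mathbb Z_N^2\times V(H)^B$. For $y=(z,\sigma)$ and $u\in\mathbb Z^2$, write $y+u:=(z+u,\sigma)$. We identify $(z,\sigma)$ with $(z,\sigma')$ if $\sigma$ and $\sigma'$ differ only in one coordinate $j$ and one of the following holds:

- (I) $z\in A_{j,c}$ and $\sigma_j\sigma'_j\in M_c$ for some $c$;
- (II) $z\in A_{j+\tau,1}$.

Let $V$ be the set of equivalence classes generated in this way, and let $G$ be the complete graph on $V$. Then $\log|V|=O(aB)$. We regard metrics on $V$ as functions on pairs of points of $Y$.

For a metric $\mu$ on $V$, put

$$\Delta(u):=\mathbb E\,\mu(y,y+u),$$

where $y$ is uniform in $Y$. Let $e_1,e_2$ be the unit vectors. The expression $\Delta(e_1)+\Delta(e_2)$ is a nonnegative linear form in $\mu$, and we let $x$ be its coefficient vector. The function $\Delta$ is even and subadditive, so

$$\Delta(u)\le\|u\|_\infty\,\mu x. \tag{4}$$

For $1\le j\le B$, let $W_j(\mu)$ be the expected distance between $(z,\sigma)$ and $(z,\sigma')$. Here, $z$ is uniform in $Z_j$, $\sigma$ is uniform, and $\sigma'$ arises from $\sigma$ by redrawing coordinate $j$. We take as demands the coefficients of the linear form

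$$b_\mu=\sum_{j=1}^B\frac{W_j(\mu)}{a\,r_j}. \tag{5}$$

**Lemma 5.1.** *There is a metric $\ell$ on $V$ with $\ell x\le2$ and $b_\ell=\Omega(B)$.*

*Proof.* Let $\ell$ count the minimum number of steps $y\to y\pm e_i$ between two points, with identifications being free. It is finite because of (II), and $\ell x\le2$.

Consider a walk from $(z,\sigma)$ to $(z,\sigma')$ with $z\in Z_j$. If it changes coordinate $j$ by rule (II), it travels from $C_{j+\tau}$ to $A_{j+\tau,1}$. This takes at least $2r_{j+\tau}\ge ar_j$ steps.

Otherwise, group the changes of coordinate $j$ into maximal runs that use the same matching. Each run moves this coordinate by at most one edge of $H$. Each run is also preceded by a passage between two of the sets $C_j,A_{j,1},A_{j,2},A_{j,3}$.

In both cases, the walk has at least $r_j\min\{a,\operatorname{dist}_H(\sigma_j,\sigma_j')\}$ steps. Hence, $W_j(\ell)=\Omega(ar_j)$ for every $j$. □

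**Bounded metrics** From now on, fix $\mu\in\operatorname{Met}_L(G)$. Let $u_0=(q,0),u_1,\dots,u_{8q-1}$ be the integer points on the boundary of $[-q,q]^2$ in counterclockwise order. Indices are taken modulo $8q$, so $u_{i+4q}=-u_i$.

For $y\in Y$ and a scale $t\ge1$, consider the points

$$p_i:=y+(-1)^i4^tu_i\qquad(0\le i\le4q).$$

Consecutive points lie on almost opposite sides of $y$. The first and last are $p_0=y+r_te_1$ and $p_{4q}=y-r_te_1$. Define

$$\begin{aligned}S_t(y)&:=\min\{\mu(y,p_0),\ \mu(y,p_{4q})\},\\ g_t(y)&:=\mu(y,p_0)-\mu(y,p_{4q}),\\ X_t(y)&:=\sum_{i=1}^{4q}\big(\mu(p_{i-1},y)+\mu(y,p_i)-\mu(p_{i-1},p_i)\big).\end{aligned}$$

The quantity $S_t$ measures splitting and $X_t$ measures bending. Every summand of $X_t(y)$ is nonnegative.

**Lemma 5.2.** *Suppose that $y,y'\in Y$ have the same points $p_0,\dots,p_{4q}$ at scale $t$, up to identification. Then*

$$\mu(y,y')\le S_t(y)+S_t(y')+\tfrac12|g_t(y)-g_t(y')| \tag{6}$$

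*and*

$$|g_t(y)-g_t(y')|\le X_t(y)+X_t(y'). \tag{7}$$

*Proof.* If both minima $S_t(y)$ and $S_t(y')$ are attained at the same point, (6) follows from the triangle inequality. Otherwise, say that they are attained at $p_0$ and $p_{4q}$, respectively. The average of the triangle inequalities through these two points reads

$$\mu(y,y')\le\mu(y,p_0)+\mu(y',p_{4q})+\tfrac12\big(g_t(y')-g_t(y)\big).$$

This proves (6).

Now add the summands of $X_t(y)$ with signs $(-1)^{i-1}$. As $4q$ is even, the result is $g_t(y)-\gamma$, where $\gamma$ depends only on the points $p_i$. Thus, $|g_t(y)-\gamma|\le X_t(y)$. The same holds for $y'$, which proves (7). □

Both quantities are small when summed over the scales.

**Lemma 5.3.** *For uniform $y\in Y$,*

$$\sum_{t\ge1}\frac{\mathbb E\,S_t(y)}{r_t}\le2\lambda\,\mu x\qquad\text{and}\qquad\sum_{t=1}^{B+3}\frac{\mathbb E\,X_t(y)}{r_t}\le12q\,\mu x.$$

*Proof.* For a positive integer $r$, let $\Phi(r):=\mathbb E\,\varphi(\mu(y,y+re_1))/r$. By Lemma 4.1 and (4), $0\le\Phi(r)\le\lambda\,\mu x$. Applying Lemma 4.1 to the points $y-re_1,\ y,\ y+re_1$ gives

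$$\frac1r\,\mathbb E\min\{\mu(y,y-re_1),\mu(y,y+re_1)\}\le2\big(\Phi(r)-\Phi(2r)\big).$$

In particular, $\Phi(2r)\le\Phi(r)$. Hence, $\mathbb E\,S_t/r_t\le2(\Phi(r_t)-\Phi(r_{t+1}))$, and the first sum telescopes.

For the second sum, fix $t$ and write $v_i:=4^tu_i$. Then

$$\mathbb E\,X_t=\sum_{i=1}^{4q}\big(\Delta(v_{i-1})+\Delta(v_i)-\Delta(v_{i-1}+v_i)\big).$$

Since $\Delta$ is even, all terms have period $4q$ in $i$. Shifting indices and using subadditivity, we obtain

$$\begin{aligned}2\,\mathbb E\,X_t&=\sum_{i=1}^{4q}\big(4\Delta(v_i)-\Delta(v_{i-1}+v_i)-\Delta(v_i+v_{i+1})\big)\\&\le\sum_{i=1}^{4q}\big(4\Delta(v_i)-\Delta(4v_i)+\Delta(v_{i-1}-2v_i+v_{i+1})\big).\end{aligned}$$

The vector $v_{i-1}-2v_i+v_{i+1}$ vanishes except at the two corners $i=q$ and $i=3q$, where its maximum norm is $4^t$.

Put $\Psi_t:=4^{-t}\sum_{i=1}^{4q}\Delta(4^tu_i)$. By (4), we have $0\le\Psi_t\le4q^2\mu x$ and

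$$\frac{\mathbb E\,X_t}{r_t}\le\frac2q(\Psi_t-\Psi_{t+1})+\frac{\mu x}{q}.$$

The sum over $t\le B+3$ is therefore at most $(8q+(B+3)/q)\,\mu x$. Finally, $B+3\le4q^2$. □

**Lemma 5.4.** *Every $\mu\in\operatorname{Met}_L(G)$ satisfies $b_\mu=O(\lambda+\sqrt B/a)\,\mu x$.*

*Proof.* Fix a level $j\le B$, a point $z\in Z_j$, and all coordinates of $\sigma$ except the $j$-th. Let $y_h$ be the resulting point of $Y$ with $\sigma_j=h$, and put $t:=j+\tau+1$.

By (3) and rule (II), all $y_h$ have the same points $p_i$ at scale $t$. We apply (6) to all pairs $y_h,y_{h'}$, and then (2) to the function $h\mapsto g_t(y_h)$. Since $|g_t(y_h)-g_t(y_{h'})|\le2\mu(y_h,y_{h'})$, this gives

$$\operatorname*{avg}_{h,h'}\mu(y_h,y_{h'})\le2\operatorname*{avg}_hS_t(y_h)+C\operatorname*{avg}_{hh'\in E(H)}\mu(y_h,y_{h'}).$$

If $hh'\in M_c$, then $y_h$ and $y_{h'}$ have the same points $p_i$ at scale $j+c$, by (3) and rule (I). Combining (6) and (7), and using that $M_c$ is a perfect matching, we get

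$$\operatorname*{avg}_{hh'\in M_c}\mu(y_h,y_{h'})\le\operatorname*{avg}_h\big(2S_{j+c}(y_h)+X_{j+c}(y_h)\big).$$

Now average over $z\in Z_j$ and the remaining coordinates. The functions $S$ and $X$ are nonnegative, and $Z_j$ has constant density. Their averages over $Z_j\times V(H)^B$ are thus at most a constant times their averages over $Y$. As $r_{j+\tau+1}\le4^6ar_j$ and $r_{j+c}\le64r_j$, it follows that

$$\frac{W_j(\mu)}{ar_j}=O\left(\frac{\mathbb E\,S_{j+\tau+1}}{r_{j+\tau+1}}+\frac1a\sum_{c=1}^3\frac{\mathbb E\,S_{j+c}+\mathbb E\,X_{j+c}}{r_{j+c}}\right).$$

Summing over $j$ and applying (5) and Lemma 5.3 gives $b_\mu=O(\lambda+(\lambda+q)/a)\,\mu x$, as claimed. □

**Theorem 5.5.** *For all large $n$ and all $L\ge1$, there is an instance with fixed demands on a complete graph with at most $n$ nodes whose $L$-gap is*

$$\Omega\left(\min\left\{\frac{\log n}{\lambda},\ \Big(\frac{\log^2n}{\lambda}\Big)^{1/3}\right\}\right).$$

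*Proof.* By Lemma 5.4, some multiple $\beta x$ with $\beta=O(\lambda+\sqrt B/a)$ lies in $Q^L$. By Lemma 5.1, a multiple $\beta'x$ lies in $Q$ only if $\beta'=\Omega(B)$. The $L$-gap is therefore $\Omega(B/(\lambda+\sqrt B/a))$.

Choose $\nu=\Theta(\log n)$ such that $aB\le\nu$ implies $|V|\le n$. Set

$$a:=\lceil(\nu/\lambda^2)^{1/3}\rceil,\qquad B:=\lfloor\nu/a\rfloor.$$

Then $B\ge1$ and $\sqrt B/a\le\sqrt{\nu/a^3}\le\lambda$. The gap is thus $\Omega(\nu/(a\lambda))$, which is the stated bound. □

Together with Lemma 2.2 and Theorem 3.3, the two lower bounds give the following. Note that fixed demands are a special case of Γ-robust demands.

**Corollary 5.6.** *Consider the worst case over undirected instances with at most $n$ nodes and static splittable routing. The following statements hold for both the $L$-gap and the integer $L$-gap.*

1. *For polyhedral uncertainty, the gap is $\Theta(1+\log n/\log2L)$ for every $L\ge1$.*
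2. *For the classical and the Γ-robust NLP, the same formula holds if $L\ge2^{\sqrt{\log n}}$.*
3. *In each of these models, the gap is bounded as $n\to\infty$ if and only if $L=n^{\Omega(1)}$.*

## 6 Conclusions

We have quantified the trade-off between the size of the coefficients and the strength of metric inequalities for undirected network loading with static splittable routing. Under polyhedral uncertainty, the worst-case gap is $\Theta(1+\log n/\log2L)$, for the capacity polyhedron as well as for its integer hull. Polynomially bounded coefficients suffice for a constant factor, and they are necessary even without uncertainty. The good performance of 1-bounded inequalities observed in [6] therefore does not extend to all instances. See also [15, 18] for the role of cutset and partition inequalities in these models.

Two questions remain open for $L<2^{\sqrt{\log n}}$. For a single budget Γ, our bounds differ by a factor of at most $O(\log\log n)$. For fixed demands, the difference is larger: if $L$ is a fixed power of $\log n$, the gap lies between $(\log n)^{2/3-o(1)}$ and $O(\log n/\log\log n)$.
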